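# Finite Differences Through Compressed Activations: The Exact Rate–Sensitivity Tradeoff

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) model parallelism compresses the activations of two nearby forward passes, subtracts the resulting losses, and divides by a small radius $\mu$. Rounding inflates the second moment of this quotient by order $1/\mu$, even when the passes share their randomness. We determine the best behavior of any compressor applied separately to each pass. For Gaussian activations, rate $R$ nats per entry, distortion $D$ and unit gain, the least inflation as $\mu\to0$ is

$$
(1+o(1))\,\frac{\ln(1/\mu)}{R-\frac12\ln(1+1/D)}.
$$

This follows from a characterization over all radii at once: keeping the inflation below a large nonincreasing profile $\Psi$ costs essentially $\int d\mu/(\mu\Psi(\mu))$ extra nats per entry. The lower bound is uniform in the dimension and allows arbitrary vector quantizers and shared randomness. An unbiased lattice construction attains its constant. The scalar version, `StairQ`, preserves message sparsity and gives ZO model-parallel training the rate $\mathcal O(\sqrt{d\log(1/\mu)/T})$ up to quantization and smoothing bias.

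## 1 Introduction

ZO optimization fine-tunes a network using forward passes alone (Malladi et al., 2023). The `SparQ` framework, introduced in *Efficient Fine-Tuning of Large Language Models with Zeroth-Order Model Parallelism*, applies it to a model split across nodes. The first node sends quantized versions of an activation and a slightly perturbed activation. The second returns one finite difference.

The quantizer affects this procedure in two ways. (1) **Distortion:** each decoded activation is inaccurate, which biases the gradient. (2) **Sensitivity:** nearby activations can receive distant codewords, and their difference is then divided by $\mu$.

The analysis of `SparQ` accounts for distortion. It does not capture sensitivity, because it bounds the estimator's second moment as though the compressed loss were smooth. This leads to the following question:

> *Q: How many bits does a compressor need if we must be able to take finite differences through it?*

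Our contributions are:

- **Lower Bound.** Every factor $e$ of resolution costs about $1/V$ nats per entry, where $V$ is the inflation at that resolution. These costs add to the rate needed for distortion alone (Theorem 1). No finite-rate compressor of positive gain has bounded inflation.

- **Matching Construction.** Replacing the cell boundaries of a lattice quantizer by Cantor staircases attains the bound, including its constant (Theorem 2). This reduces the $1/\mu$ inflation of dithered rounding to the optimal order $\log(1/\mu)$.

- **Integral Test.** One finite-rate compressor can have inflation $\mathcal O(\Psi(\mu))$ at all small radii exactly when $\int_0^1 d\mu/(\mu\Psi(\mu))<\infty$ (Corollary 1).

- **Convergence Analysis.** We prove a non-convex guarantee for `SparQ` with the scalar staircase, without assuming that the compressed loss is smooth (Theorem 3).

## 2 Formulations and Preliminaries

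### 2.1 ZO Model Parallelism Formulation

Split the parameters as $x=(x^{(1)},x^{(2)})\in\mathbb R^d$ and write

$$
f(x)=\mathbb E_\xi\, G_\xi\big(S_1(\xi;x^{(1)}),x^{(2)}\big).
$$

The first submodel $S_1$ has output in $\mathbb R^m$, and $G_\xi$ comprises the remaining layers and the criterion. For $u\sim\mathcal N(0,I_d)$, put $a=S_1(\xi;x^{(1)})$ and $a^+=S_1(\xi;x^{(1)}+\mu u^{(1)})$. With a compressor $\mathbb C$, one `SparQ` iteration is

$$
\hat g=\frac{G_\xi(\mathbb C(a^+),x^{(2)}+\mu u^{(2)})-G_\xi(\mathbb C(a),x^{(2)})}{\mu},
\qquad x\leftarrow x-\eta\hat g u. \tag{1}
$$

### 2.2 Rate, Distortion and Sensitivity

A *compressor* is a measurable map $\mathbb C:\mathbb R^m\to\mathbb R^m$. It may depend on a shared seed $\omega$ that is independent of its input. For independent $X,Z\sim\mathcal N(0,I_m)$, define

$$
R=\frac{H(\mathbb C(X)\mid\omega)}m,\qquad
D=\frac{\mathbb E\|\mathbb C(X)-X\|^2}m,\qquad
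V(\mu)=\frac{\mathbb E\|\mathbb C(X+\mu Z)-\mathbb C(X)\|^2}{m\mu^2}.
$$

Entropy is in nats and is infinite for non-discrete outputs. It lower-bounds the expected length of every prefix code, including sparse index–value encodings.

Shrinking the output would lower $V$ by shrinking the signal. We therefore normalize the *gain* $\mathbb E\langle X,\mathbb C(X)\rangle/m$ to one. Unbiased compressors have unit gain. The condition $\|\mathbb C(a)-a\|\le\kappa\|a\|$ used for `SparQ` gives gain at least $1-\kappa$, so those compressors are covered after rescaling. The classical minimum rate at unit gain and distortion $D$ is

$$
R_0(D)=\tfrac12\ln(1+1/D).
$$

### 2.3 Key Observations

**(1) Sensitivity Is Second-Moment Inflation.** Take $S_1(\xi;x)=\xi+x$ with Gaussian data, the loss $G(a)=\langle w,a\rangle$, and $x=0$. Averaging $\mathbb E\hat g^2$ over $w$ in an orthonormal basis gives $V(\mu)$. Without compression it gives $1$.

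**(2) Rounding Has Polynomial Sensitivity.** Round to a grid of step $\Delta$ using a shared dither. If an entry increases by $v$, its decoded value increases by a nonnegative multiple of $\Delta$ with mean $v$. That increment has second moment at least $\Delta v$. Hence $V(\mu)\ge\sqrt{2/\pi}\,\Delta/\mu$.

## 3 `StairQ` Compressor Design

Fix a sequence $\frac12\ge p_0=p_1\ge p_2\ge\cdots>0$ with $q=\sum_{k\ge0}p_k<\infty$.

- **Step 1: Build a Cantor set.** Let $E_0=[-p_0/2,p_0/2]$. The set $E_k$ consists of $2^k$ intervals of length $2^{-k}p_k$. To form $E_{k+1}$, keep the two end subintervals of length $2^{-k-1}p_{k+1}$ in each. The removed middle intervals, possibly empty, are the *gaps of generation $k$*. Their total length is $p_k-p_{k+1}$.

- **Step 2: Build a soft step.** Let $\varphi$ be the distribution function of the measure that gives mass $2^{-k}$ to each interval of $E_k$. It is constant on every gap, and $\varphi(-t)=1-\varphi(t)$. Let $\varphi_k$ be the distribution function of the uniform law on $E_k$. The two functions agree at the endpoints of the intervals of $E_k$, so
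$$
|\varphi-\varphi_k|\le2^{-k},\qquad \varphi_k'=\mathbf 1_{E_k}/p_k\quad\text{a.e.} \tag{2}
$$

- **Step 3: Repeat it periodically.** Set $\Phi(z)=j+\varphi(z-j-\frac12)$ for $z\in[j,j+1]$ and $j\in\mathbb Z$.

**Algorithm 1 `StairQ`** (grid step $\Delta$)

1. Both nodes draw the same independent dithers $U_i\sim\mathrm{Unif}[-\frac12,\frac12]$. They use them for both passes of the iteration.
2. The sender computes $z_i=a_i/\Delta+U_i$ and transmits its nearest integer.
3. If $z_i-\lfloor z_i\rfloor-\frac12$ lies in a gap, the sender also transmits the gap's generation and index.
4. The receiver recovers $\Phi(z_i)$ and outputs $\mathbb C(a)_i=\Delta(\Phi(z_i)-U_i)$.

### 3.1 Why Does a Staircase Reduce Sensitivity?

At resolution $2^{-k}$, a fraction $p_k$ of the entries respond to a perturbation with slope $1/p_k$, and the rest do not respond. The mean slope is one and the mean squared slope is $1/p_k$. Only the responding entries need a $k$-th extra bit. Inflation $V$ therefore costs about $1/V$ bits per entry for each halving of the radius. The next section shows that no compressor has a better exchange rate.

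## 4 Theoretical Analysis

The lower bounds use Assumption 1, and the convergence theorem uses Assumption 2. All proofs are in Appendix A.

**Assumption 1 (Normalized Compressor)** *The compressor has unit gain and $R,D<\infty$.*

**Assumption 2 (Smooth Submodels)** *The objective $f$ is bounded below. For every $\xi$, the map $S_1(\xi;\cdot)$ is $C_1$-Lipschitz with $L_1$-Lipschitz Jacobian, and $G_\xi$ is jointly $C_2$-Lipschitz with $L_2$-Lipschitz gradient.*

Let $Y=\mathbb C(X)$ and let $W$ be an independent standard Gaussian vector. The information visible at resolution $\sigma$ is

$$
J(\sigma)=\tfrac1m I(Y;Y+\sigma W\mid\omega).
$$

It is nonincreasing in $\sigma$ and at most $R$.

**Lemma 1 (Information Cost of One Scale)** *Under Assumption 1, for $0<\mu\le\sigma<\frac12$,*

$$
J(\sigma/e)-J(\sigma)\ge\frac{(1-2\sigma)^2}{V(\mu)}-6\left(\frac\mu\sigma\right)^{2/3}.
$$

**Theorem 1 (Rate–Sensitivity Inequality)** *Let $V_*(\mu)=\inf_{0<\nu\le\mu}V(\nu)$. Under Assumption 1, for every $m$ and every $0<\varepsilon<\frac15$,*

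$$
R\ \ge\ R_0(D+\varepsilon^2)+(1-5\varepsilon)\int_0^{\varepsilon^4}\frac{d\mu}{\mu V_*(\mu)}-12\varepsilon. \tag{3}
$$

**Remark 1** The proof is unchanged if the perturbed pass uses a different map from the base pass, for example an independent dither. It does require the passes to be processed separately. A codec that sends $a$ and then $(a^+-a)/\mu$, and decodes the second message using the first, avoids the bound. Theorem 1 thus separates these two designs.

**Theorem 2 (Matching Compressor)** *For every $D>0$ and $0<\varepsilon<1$, there are $n$ and $\Psi_0$ with the following property. Let $m$ be a multiple of $n$. Let $\Psi:(0,1]\to[\Psi_0,\infty)$ be nonincreasing, with the integral below finite. Then some unbiased compressor has distortion at most $D$, satisfies $V\le\Psi$ on $(0,1]$, and has*

$$
R\ \le\ R_0(D)+(1+\varepsilon)\int_0^1\frac{d\mu}{\mu\Psi(\mu)}+\varepsilon. \tag{4}
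$$

*Its unbiasedness, distortion and sensitivity guarantees also hold with any fixed input in place of $X$.*

**Corollary 1 (Sharp Constant and Integral Test)**

*(a) Fix $D>0$ and $R>R_0(D)$. Let $V_{\rm opt}(\mu)$ be the infimum of $V(\mu)$ over all dimensions and all unit-gain compressors with rate at most $R$ and distortion at most $D$. Then*

$$
\lim_{\mu\to0}\frac{V_{\rm opt}(\mu)}{\ln(1/\mu)}=\frac1{R-R_0(D)}.
$$

*(b) Fix any $m$ and a nonincreasing $\Psi:(0,1]\to(0,\infty)$. A compressor satisfying Assumption 1 and $V(\mu)=\mathcal O(\Psi(\mu))$ as $\mu\to0$ exists if and only if $\int_0^1d\mu/(\mu\Psi(\mu))<\infty$.*

**Remark 2** Logarithmic inflation is attainable when the compressor is designed for a known radius. A single compressor serving all radii cannot attain even $\log(1/\mu)\log\log(1/\mu)$. It can attain $\log(1/\mu)(\log\log(1/\mu))^2$.

We now return to Algorithm 1. The remaining results make no distributional assumption on the activations.

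**Lemma 2 (Properties of `StairQ`)** *For all $a,a'\in\mathbb R^m$:*

*(a) The entries of $\mathbb C(a)-a$ are independent and centered. Their common law does not depend on $a$. It is supported on $\mathcal I=[-\Delta(1-p_0)/2,\Delta(1-p_0)/2]$ and dominates $\Delta^{-1}$ times Lebesgue measure there.*

*(b) For every $i$ and $k$,*

$$
\mathbb E\big(\mathbb C(a')_i-\mathbb C(a)_i\big)^2\le\frac{(a_i'-a_i)^2}{p_k}+2^{1-k}\Delta|a_i'-a_i|.
$$

*(c) The expected cost beyond dithered rounding is at most $1+2q$ bits per entry. The expected number of nonzero symbols $\Phi(z_i)$ is at most $\|a\|_1/\Delta+p_0m$.*

**Theorem 3 (Convergence under Non-Convexity)** *Under Assumption 2, define*

$$
L=(1+C_1^2)L_2+C_2L_1,\qquad C^2=(1+C_1^2)C_2^2,\qquad B^2=(1+C_1^2)L_2^2m\Delta^2,
$$

*and $\delta_0=f(x_0)-\inf f+L_2m\Delta^2$. Take*

$$
0<\mu\le\frac{\min\{C_1/L_1,\ C/L\}}d,\qquad k=\max\Big\{2,\Big\lceil\log_2\frac{\Delta}{\mu C_1}\Big\rceil\Big\}.
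$$

*Use `StairQ` with $p_j=k^{-1}\min\{1,2^{k-j}\}$, which costs at most five extra bits per entry in expectation. Run (1) with fresh $\xi,u,U$ at each iteration and $\eta=\sqrt{\delta_0/(L(C^2+B^2)dkT)}$. Then, with an absolute implied constant,*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|^2
=\mathcal O\left(\sqrt{\frac{L\delta_0(C^2+B^2)\,dk}{T}}+L^2\mu^2d+B^2\right).
$$

**Remark 3** For dithered rounding, the same argument gives $1+\Delta/(\mu C_1)$ in place of $k$. The floor $B^2$ comes from distortion. A corresponding constant appears at the end of the proof of Theorem 1 in the `SparQ` paper, although that theorem's statement omits it.

## 5 Numerical Illustration

Table 1 gives the inflation $\mathbb E(\mathbb C(a')-\mathbb C(a))^2/(a'-a)^2$ for one entry, with $h=|a'-a|/\Delta$. The values are calculated from formulas, and we report no training experiments.

For `StairQ` we take $p_j=\frac1{16}\min\{1,2^{8-j}\}$ and apply Lemma 2(b). An entry falls in a gap with probability $\frac1{16}$. Given that it does, its generation has entropy $2$ bits and mean $9$. The extra entropy is therefore at most $H_2(\frac1{16})+\frac{11}{16}<1.03$ bits, where $H_2$ is binary entropy.

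Table 1: Second-Moment Inflation.

| Compressor | $h=10^{-2}$ | $h=10^{-3}$ | $h=10^{-4}$ |
|---|---|---|---|
| Shared dither, step $\Delta$ | 100 | 1000 | 10000 |
| Shared dither, step $\Delta/2$ (about one extra bit, lower distortion) | 50 | 500 | 5000 |
| `StairQ`, step $\Delta$ (under 1.03 extra bits) | $\le17$ | $\le24$ | $\le72$ |

## 6 Related Work

**Quantized and Split ZO Optimization.** Our descent argument follows Ghadimi & Lan (2013) and Nesterov & Spokoiny (2017). Shu & Zhu (2026) bound a $\Delta^2/\mu^2$ residual caused by quantized weights and remove it by placing the queries on the grid. Activations cannot generally be placed on a grid in this way. Chen et al. (2026) take activation differences locally, using a gradient backpropagated by the server.

**Dithered and Noise-Resistant Rounding.** Dithered lattices approach $R_0$ (Zamir & Feder, 1992; 1996), and Akyol & Rose (2012) study the related constraint that the error be uncorrelated with the source. Kindler et al. (2008) design rounding schemes that rarely separate nearby inputs. These schemes retain jumps of fixed size, so their mean-square sensitivity is of order at least $1/\mu$. We know of no earlier sharp tradeoff between rate, distortion and $V$.

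**Finite-Entropy Sets.** The closest mathematical precedent is due to Ahern (1979) and Shapiro (1980); see also Ivrii & Nicolau (2023, Theorems 3.5 and 3.6). Under a monotonicity condition, all measures on the circle with modulus of continuity $\mathcal O(w)$ vanish on Beurling–Carleson sets exactly when $\int_0^1dt/w(t)=\infty$. This is the analogue of Corollary 1(b) for monotone scalar staircases, and Cantor constructions are standard in that subject. Our results cover arbitrary maps in any dimension, use only mean-square control, and determine the constant and the additive distortion term.

**Information and Estimation.** Lemma 1 uses the derivative identities of Guo et al. (2005) and Payaró & Palomar (2009). Reading normalized estimation error as a dimension is an idea of Wu & Verdú (2011).

## 7 Conclusion

Taking finite differences through a compressor costs an extra rate of $\int d\mu/(\mu V(\mu))$, in the sense of Theorems 1 and 2. At a fixed rate, logarithmic inflation is necessary and attainable. The sharp constant is proved for Gaussian activations. The lower bound concerns the second moment of the estimator, and we do not claim a matching lower bound on training iterations.

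# Appendix

## A Proof

### A.1 Lemmas

For a square-integrable random vector $A\in\mathbb R^m$, with $W$ independent of $(A,\omega)$, write

$$
O_t=\sqrt tA+W,\quad I_A(t)=I(A;O_t\mid\omega),\quad
\Sigma_t=\operatorname{Cov}(A\mid O_t,\omega),\quad M_A(t)=\mathbb E\operatorname{tr}\Sigma_t.
$$

**Lemma 3** (Guo et al., 2005; Payaró & Palomar, 2009) *For $t>0$,*

$$
I_A'(t)=\tfrac12M_A(t),\qquad M_A'(t)=-\mathbb E\|\Sigma_t\|_F^2.
$$

*For fixed $\omega$, the posterior mean $\hat A_t(o)=\mathbb E[A\mid O_t=o,\omega]$ is smooth with Jacobian $\sqrt t\,\Sigma_t$.*

Estimating $A$ by $O_t/\sqrt t$ shows that $M_A(t)\le m/t$. Also, $t\Sigma_t=\operatorname{Cov}(W\mid O_t,\omega)$ has finite moments of all orders.

**Lemma 4** *If $\mathbb E\|A-Y\|^2\le m\alpha^2$, then $|I_A(t)-I_Y(t)|\le\frac32m\alpha\sqrt t$.*

*Proof of Lemma 4:* Assume $\alpha>0$, and put $s=\alpha\sqrt t$ and $\theta=s/(1+s)$. With independent Gaussian noises, $O_t$ can be realized as the sum of

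$$
\sqrt t\,Y+\sqrt{1-\theta}\,W_1\qquad\text{and}\qquad\sqrt t(A-Y)+\sqrt\theta\,W_2.
$$

Data processing, subadditivity over independent channels, and the Gaussian capacity bound give

$$
I_A(t)\le I_Y\Big(\frac t{1-\theta}\Big)+\frac m2\ln\Big(1+\frac{s^2}\theta\Big).
$$

Since $I_Y'(t)\le m/(2t)$,

$$
I_A(t)-I_Y(t)\le\tfrac m2\big[\ln(1+s)+\ln(1+s+s^2)\big]\le\tfrac32ms.
$$

Exchanging $A$ and $Y$ completes the proof. ∎

*Proof of Lemma 1:* Write $V=V(\mu)$ and $r=\mu/\sigma\le1$. If $V\ge r^{-2/3}$, the claimed lower bound is negative and there is nothing to prove. So assume $V<r^{-2/3}$. Then

$$
\mu\sqrt V\le\sigma r^{2/3}\le\sigma. \tag{5}
$$

Define $F(x)=\mathbb E_Z\mathbb C(x+\mu Z)$. Because $\mathbb E\|\mathbb C(X+\mu Z)\|^2<\infty$, this Gaussian convolution is smooth for almost every seed.

Consider the function $Z\mapsto\mathbb C(x+\mu Z)_i-\mathbb C(x)_i$. Its coefficients on the orthonormal functions $1,Z_1,\dots,Z_m$ are $F_i(x)-\mathbb C(x)_i$ and $\mu\,\partial_jF_i(x)$. Put $A=F(X)$. Bessel's inequality, summed over $i$ and averaged, gives

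$$
\mathbb E\|A-Y\|^2+\mu^2\,\mathbb E\|\nabla F(X)\|_F^2\le m\mu^2V. \tag{6}
$$

Fix $t\ge\sigma^{-2}$. Unit gain, Cauchy–Schwarz, (5) and (6) imply

$$
\mathbb E\langle X,\hat A_t(O_t)\rangle\ge m-m\mu\sqrt V-\sqrt{mM_A(t)}\ge m(1-2\sigma).
$$

Next apply Gaussian integration by parts to $x\mapsto\hat A_t(\sqrt tF(x)+W)$, with $W$ and $\omega$ fixed. This map is smooth and square-integrable, and its Jacobian $t\Sigma_t\nabla F$ is integrable. Hence

$$
\mathbb E\langle X,\hat A_t(O_t)\rangle
=t\,\mathbb E\operatorname{tr}(\Sigma_t\nabla F(X))
\le t\sqrt{mV\,\mathbb E\|\Sigma_t\|_F^2}.
$$

The last two displays show that $V>0$ and that $-M_A'(t)\ge m(1-2\sigma)^2/(Vt^2)$. Integrating from $t$ to infinity gives $M_A(t)\ge m(1-2\sigma)^2/(Vt)$. A second integration gives

$$
I_A(e^2\sigma^{-2})-I_A(\sigma^{-2})\ge\frac{m(1-2\sigma)^2}V.
$$

By Lemma 4, (5) and (6), replacing $A$ by $Y$ changes the left side by at most $\frac32(1+e)m\,\mu\sqrt V/\sigma\le6mr^{2/3}$. ∎

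*Proof of Lemma 2:* (a) The function $\Phi(z)-z$ is odd and $1$-periodic, and the $z_i$ are independent and uniform modulo one. This proves the claims about independence, mean and dependence on $a$.

On $|z|\le(1-p_0)/2$ we have $\Phi(z)-z=-z$, which proves domination. For the support, let $0<s\le p_0$ and choose $k$ with $2^{-k-1}p_{k+1}\le s\le2^{-k}p_k$. Then

$$
\varphi(-p_0/2+s)\ge2^{-k-1}\ge s.
$$

Thus $\varphi(t)-t-\frac12\ge-(1-p_0)/2$ on $E_0$. Symmetry gives the matching upper bound.

(b) Let $h=|a_i'-a_i|/\Delta$. By (2), the increment $\Phi(z+h)-\Phi(z)$ lies in $[0,h/p_k+2^{1-k}]$. Its mean is $h$, so its second moment is at most $h(h/p_k+2^{1-k})$.

(c) Almost every point of $E_0$ lies in a gap. Since $p_0=p_1$, each nonempty gap lies on one side of zero. The gap and the nearest integer therefore determine $\Phi(z_i)$.

Use one bit to signal that there is no gap. For generation $j$, use a unary codeword of $j+2$ bits and an index of $j$ bits. The expected length is at most

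$$
1+2\sum_j(j+1)(p_j-p_{j+1})=1+2q.
$$

Finally, $\Phi(z_i)=0$ when $|z_i|\le(1-p_0)/2$. This fails with probability at most $p_0+|a_i|/\Delta$. ∎

### A.2 Proof of Theorem 1

Unit gain gives $\mathbb E\|Y\|^2=m(1+D)$. Put $b=1+D+\varepsilon^2$. The estimate $(Y+\varepsilon W)/b$ of $X$ has mean squared error $m(1-1/b)$. Data processing and the Gaussian maximum-entropy bound give

$$
J(\varepsilon)\ge\tfrac1mI(X;Y+\varepsilon W\mid\omega)\ge\tfrac12\ln\frac b{b-1}=R_0(D+\varepsilon^2).
$$

For $j\ge0$, set $\sigma_j=\varepsilon e^{-j}$ and $\mu_j=\varepsilon^4e^{-(1+\varepsilon)j}$. Apply Lemma 1 at $\sigma_j$ and optimize over radii at most $\mu_j$:

$$
J(\sigma_{j+1})-J(\sigma_j)\ge\frac{(1-2\varepsilon)^2}{V_*(\mu_j)}-6\varepsilon^2e^{-2\varepsilon j/3}.
$$

The error terms sum to at most $6\varepsilon^2(1+\frac3{2\varepsilon})\le12\varepsilon$. Since $V_*$ is nonincreasing,

$$
\frac1{V_*(\mu_j)}\ge\frac1{1+\varepsilon}\int_{\mu_{j+1}}^{\mu_j}\frac{d\mu}{\mu V_*(\mu)}.
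$$

Sum over $j$, and use $J\le R$ and $(1-2\varepsilon)^2/(1+\varepsilon)\ge1-5\varepsilon$. ∎

### A.3 Proof of Theorem 2

It suffices to treat $m=n$ and use independent copies on successive blocks.

**Choice of lattice.** Let $\Lambda\subset\mathbb R^n$ be a lattice with Voronoi cell $\mathcal V$ and nearest-point map $Q$. Let $U$ be uniform on $\mathcal V$, and put $D_\Lambda=\mathbb E\|U\|^2/n$. We use two published facts.

- $H(Q(X+U)\mid U)=h(X+U)-\ln\operatorname{vol}\mathcal V$, where $h$ is differential entropy (Zamir & Feder, 1992).
- There are lattices with $D_\Lambda/(\operatorname{vol}\mathcal V)^{2/n}\to1/(2\pi e)$ as $n\to\infty$ (Poltyrev's theorem, in Zamir & Feder, 1996).

Since $h(X+U)\le\frac n2\ln(2\pi e(1+D_\Lambda))$, we can choose and scale $\Lambda$ so that

$$
D_\Lambda<D,\qquad H(Q(X+U)\mid U)\le n\big(R_0(D)+\varepsilon/2\big). \tag{7}
$$

Fix this lattice and write $\tau=p_0$. Below, $K$ denotes constants that depend only on $\Lambda$. Each $o(1)$ tends to zero with $\tau$, uniformly over $k$ and the sequence $(p_k)$.

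**Definition of the compressor.** Let $\|\cdot\|_{\mathcal V}$ be the norm with unit ball $\mathcal V$, and set

$$
\ell(z)=\frac{1-\|z\|_{\mathcal V}}2=\min_v\left(\frac12-\frac{\langle z,v\rangle}{\|v\|^2}\right),
$$

where $v$ ranges over the lattice vectors that define facets of $\mathcal V$. Define

$$
\Phi(z)=\frac{\sum_{c\in\Lambda}c\,\varphi(\ell(z-c))}{\sum_{c\in\Lambda}\varphi(\ell(z-c))},
\qquad\mathbb C(a)=\Phi(a+U)-U.
$$

Define $\Phi_k$ in the same way from $\varphi_k$.

Call $c$ *active* at $z$ if $\ell(z-c)\ge-\tau/2$. Only active points contribute to the sums. There are at most $K$ of them, all within distance $K$ of $z$. The nearest point makes each denominator at least $\frac12$. Consequently $\Phi_k$ is Lipschitz and

$$
\|\Phi-\Phi_k\|\le K2^{-k},\qquad
\|\nabla\Phi_k(z)\|_F^2\le K\sum_c\varphi_k'(\ell(z-c))^2\quad\text{a.e.} \tag{8}
$$

For every $a$, the point $z=a+U$ is uniform modulo $\Lambda$. The bounded function $\Phi(z)-z$ is odd and periodic, so $\mathbb C$ is unbiased.

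If two points are active, then $z$ is within distance $K\tau$ of a cell boundary. With probability $1-o(1)$, therefore, only one point is active and $\Phi(z)=Q(z)$. The distortion is thus $D_\Lambda+o(1)$.

**Contribution of the corners.** Call $z$ *regular* if exactly two points $c,c+v$ are active and, for all $y$ near $z$,

$$
\ell(y-c)=-\ell(y-c-v)=\frac12-\frac{\langle y-c,v\rangle}{\|v\|^2}.
$$

Near a regular point, the symmetry of $\varphi$ gives

$$
\Phi(y)=c+v\,\varphi\left(\frac{\langle y-c,v\rangle}{\|v\|^2}-\frac12\right), \tag{9}
$$

and the same formula holds for $\Phi_k$ with $\varphi_k$.

For an even function $g\ge0$ supported on $[-\tau/2,\tau/2]$, let $T_g(z)=\sum_cg(\ell(z-c))$. We claim that, uniformly in $g$,

$$
\mathbb ET_g\le(2n+o(1))\int g,\qquad
\mathbb E\big[T_g\mathbf 1_{\{z\text{ not regular}\}}\big]\le o(1)\int g. \tag{10}
$$

Regularity is invariant under lattice translations, so both sums unfold into integrals over $\mathbb R^n$. Use coordinates $z=(1-2t)\theta$ with $\theta\in\partial\mathcal V$. Then $\ell(z)=t$, and

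$$
\frac{dz}{\operatorname{vol}\mathcal V}=2n(1-2t)^{n-1}\,dt\,d\pi(\theta),
$$

where $\pi$ is the cone probability measure on $\partial\mathcal V$. This proves the first bound.

Almost every $\theta$ lies in the relative interior of a facet, and so belongs to exactly two cells. For such $\theta$ and all sufficiently small $\tau$, every point $(1-2t)\theta$ with $|t|\le\tau/2$ is regular. By dominated convergence, the remaining directions have $\pi$-measure $o(1)$. This proves the second bound.

**Sensitivity.** Take $g=(\varphi_k')^2$, so that $\int g=1/p_k$. At a regular point, (9) shows that $\nabla\Phi_k$ is $\varphi_k'$ times the projection $vv^\top/\|v\|^2$. Hence $\|\nabla\Phi_k\|_F^2=T_g/2$ there. Using (8) at the other points, (10) gives

$$
\mathbb E\|\nabla\Phi_k\|_F^2\le(1+o(1))\,n/p_k.
$$

Integrating along the perturbation and using translation invariance gives

$$
\mathbb E\|\Phi_k(z+\mu Z)-\Phi_k(z)\|^2\le\mu^2\,\mathbb E\|\nabla\Phi_k\|_F^2.
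$$

By (8) and Minkowski's inequality, $\sqrt{V(\mu)}\le\sqrt{(1+o(1))/p_k}+K2^{-k}/\mu$. Since $p_k\le\tau$,

$$
V(\mu)\le\frac{1+o(1)}{p_k}\qquad\text{whenever }\mu\ge2^{-k}. \tag{11}
$$

**Rate.** We describe $\Phi(z)$ in three parts. The first is $Q(z)$, whose cost is bounded by (7).

The second lists the active points relative to $Q(z)$, marks those with $\ell(z-c)>\tau/2$, and says whether $z$ is regular. It takes at most $K$ values and takes one fixed value with probability $1-o(1)$. Its entropy is therefore $o(1)$.

The third consists of gap labels. At a regular point, (9) shows that the gap containing $\ell(z-Q(z))$ suffices. At any other point, send the gap of every $\ell(z-c)$ that lies in $E_0$. Almost surely these gaps exist, and the three parts determine $\Phi(z)$.

Using the Elias gamma code for $j+1$, a gap of generation $j$ needs at most $j+2\log_2(j+1)+1$ bits. Let $g$ equal this number on each such gap and zero elsewhere. The labels cost at most $T_g/2$ bits at regular points and $T_g$ bits otherwise. By (10), their expected length is at most $(1+o(1))n\int g$.

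Put $P=\sum_{k\ge1}p_k=\sum_jj(p_j-p_{j+1})$. Since $2\log_2(j+1)+1\le\varepsilon j/4+\mathcal O_\varepsilon(1)$, we have $\int g\le(1+\varepsilon/4)P+\mathcal O_\varepsilon(\tau)$. Therefore

$$
R\le R_0(D)+\varepsilon/2+o(1)+(1+o(1))(1+\varepsilon/4)P\ln2. \tag{12}
$$

**Choice of sequence.** Set $p_k=(1+\varepsilon/4)/\Psi(2^{1-k})$ for $k\ge1$, and $p_0=p_1$. Then $\tau\le2/\Psi_0$. Monotonicity of $\Psi$ gives

$$
P\ln2\le(1+\varepsilon/4)\left(\frac1{\Psi_0}+\int_0^1\frac{d\mu}{\mu\Psi(\mu)}\right).
$$

For sufficiently large $\Psi_0$, the distortion is at most $D$ and (12) implies (4). Moreover, for $2^{-k}<\mu\le2^{1-k}$, (11) gives $V(\mu)\le\Psi(2^{1-k})\le\Psi(\mu)$. ∎

### A.4 Proof of Corollary 1

(a) We have $V_*(\nu)\le V(\mu)$ for $\nu\ge\mu$. For $\mu<\varepsilon^4$, Theorem 1 therefore gives, in every dimension,

$$
V(\mu)\ge\frac{(1-5\varepsilon)\ln(\varepsilon^4/\mu)}{R-R_0(D+\varepsilon^2)+12\varepsilon}.
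$$

For the upper bound, fix a small $\varepsilon$ and apply Theorem 2 to

$$
\Psi(\nu)=b\max\{1,\mu/\nu\},\qquad b=\frac{(1+\varepsilon)(1+\ln(1/\mu))}{R-R_0(D)-\varepsilon}.
$$

For small $\mu$ we have $b\ge\Psi_0$. The integral in (4) equals $(1+\ln(1/\mu))/b$, so the rate is at most $R$ and $V(\mu)\le b$. In both bounds, let $\mu\to0$ and then $\varepsilon\to0$.

(b) Necessity follows from (3) and $V_*\le V$. For sufficiency, use `StairQ` with $\Delta=1$ and $p_k=\min\{\frac12,1/\Psi(2^{1-k})\}$ for $k\ge1$. This sequence is summable, so the rate is finite by Lemma 2(c). For $2^{-k}<\mu\le2^{1-k}$, Lemma 2(b) gives $V(\mu)\le1/p_k+2=\mathcal O(\Psi(\mu))$. ∎

### A.5 Proof of Theorem 3

The chosen sequence has $q=(k+2)/k\le2$, which gives the bit count.

**A smooth surrogate.** Define $f_{\xi,N}(x)=G_\xi(S_1(\xi;x^{(1)})+N,x^{(2)})$. Each such function is $C$-Lipschitz and $L$-smooth. Let $\hat f=\mathbb Ef_{\xi,N}$, where $N$ is independent of $\xi$ and has the error law of Lemma 2(a). The chain rule and $\mathbb EN=0$ give

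$$
\|\nabla\hat f-\nabla f\|\le B,\qquad|\hat f-f|\le L_2m\Delta^2/8.
$$

In particular, $\hat f(x_0)-\inf\hat f\le\delta_0$.

Fix an iterate $x$. Put $N=\mathbb C(a)-a$, $N^+=\mathbb C(a^+)-a^+$ and $\psi(z)=G_\xi(a+z,x^{(2)})$. Then

$$
\mu\hat g=\big[f_{\xi,N^+}(x+\mu u)-f_{\xi,N^+}(x)\big]+\big[\psi(N^+)-\psi(N)\big]. \tag{13}
$$

Given $(\xi,u)$, both $N$ and $N^+$ have the same fixed law. Thus $N^+$ is independent of $(\xi,u)$, and the second bracket has conditional mean zero. It follows that $\mathbb E[\hat gu]=\mathbb E\nabla\hat f(x+\mu u)$, which is within $L\mu\sqrt d$ of $\nabla\hat f(x)$.

By Taylor's theorem, the first bracket contributes $\mathcal O(dC^2+L^2\mu^2d^3)=\mathcal O(dC^2)$ to $\mathbb E\|\hat gu\|^2$.

**The compression term.** Condition on $(\xi,u)$. Write $\zeta=N^+-N$ and $s_i=\mathbb E\zeta_i^2$. By the Efron–Stein inequality, the variance of the second bracket is at most the sum over $i$ of its expected variance in $U_i$ alone. For each $i$, split it as

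$$
\big[\psi(N^+)-\psi(N+\zeta_ie_i)\big]+\big[\psi(N+\zeta_ie_i)-\psi(N)\big].
$$

With the other dithers fixed, the first part is a function $\chi_i$ of $N_i^+$ only. Lemma 2(a) gives

$$
\operatorname{Var}_{U_i}\chi_i(N_i^+)\le\Delta\int_{\mathcal I}(\chi_i')^2\le\Delta^2\,\mathbb E_{U_i}\chi_i'(N_i^+)^2.
$$

Moreover,

$$
\sum_i\chi_i'(N_i^+)^2\le2\|\nabla\psi(N^+)-\nabla\psi(N)\|^2+2L_2^2\|\zeta\|^2\le4L_2^2\|\zeta\|^2.
$$

The second part has absolute value at most $|\zeta_i|b_i$, where $b_i$ is the maximum of $|\partial_i\psi|$ as the $i$-th coordinate of $N$ ranges over $\mathcal I$. This maximum is independent of $U_i$, and $b_i\le|\partial_i\psi(N)|+L_2\Delta$. Combining the two parts gives

$$
\mathbb E_U\big(\psi(N^+)-\psi(N)\big)^2\le12\sum_is_i\Big(\mathbb E_U[\partial_i\psi(N)^2]+L_2^2\Delta^2\Big). \tag{14}
$$

The weights in parentheses do not depend on $u$, and they sum to at most $C_2^2+L_2^2m\Delta^2$.

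Let $v=a^+-a$. Lemma 2(b) and the choice of $k$ give

$$
s_i\le kv_i^2+2\mu C_1|v_i|\le(k+1)v_i^2+\mu^2C_1^2.
$$

Also $|v_i|\le\mu|\langle\nabla(S_1)_i,u^{(1)}\rangle|+L_1\mu^2\|u\|^2/2$. Since $L_1\mu d\le C_1$, Gaussian moments give $\mathbb E_u[\|u\|^2s_i]=\mathcal O(dk\mu^2C_1^2)$. Substituting into (13) and (14),

$$
\mathbb E\|\hat gu\|^2=\mathcal O\big(dk(C^2+B^2)\big).
$$

**Descent.** Smoothness of $\hat f$ now gives

$$
\mathbb E\hat f(x_{t+1})\le\mathbb E\hat f(x_t)-\frac\eta2\mathbb E\|\nabla\hat f(x_t)\|^2+\frac\eta2L^2\mu^2d+\mathcal O\big(L\eta^2dk(C^2+B^2)\big).
$$

Sum over $t$, substitute the value of $\eta$, and use $\|\nabla f\|^2\le2\|\nabla\hat f\|^2+2B^2$. ∎
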